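\documentclass[12pt,a4paper]{article}
\usepackage[total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{defn}{Definition}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Data Marketplaces under Endogenous Privacy Costs:\\
All Equilibria for Arbitrary Valuations and Benefits,\\ with Sharp Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the data marketplace of Sen, Wang and Ziani, in which a platform resells user data to $K$ budget-constrained buyers and every sale adds to a user's privacy cost. They determined the participation equilibria for uniform privacy valuations with a constant or linear participation benefit, and explored other cases numerically.

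First, we determine the equilibria in closed form for every valuation distribution and every positive benefit function. For continuous markets, we give necessary and sufficient conditions for the two types of behavior they found. Then, we count equilibria. For their diminishing-returns and S-shaped benefits we find the exact maximum number of equilibria at one price, which is linear in $K$. Finally, we prove a dichotomy for a class containing all the markets they consider. Either the equilibrium set always has $O(1)$ components, or it has $\Theta(K)$ in the worst case. In the second case, if budgets are drawn independently from any common distribution, the expected number is $O(K^{1/4})$, even when the price is chosen after the draw. The order $K^{1/4}$ is attained.
\end{abstract}

\section{Introduction}
Many online services are paid for by reselling what their users reveal. A person who considers joining such a service has reason to ask how many parties will end up holding her data. The answer depends on the price of data, on the resources of the buyers, and on how many other people join, since a fixed volume of purchases falls more lightly on each member of a larger crowd.

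Sen, Wang and Ziani~\cite{SWZ} introduced a model of this feedback. Their main results (Theorems 4.1--4.6 of~\cite{SWZ}) describe its equilibria when privacy valuations are uniform and the benefit of joining is constant or linear in the participation rate. With a constant benefit, the equilibrium is unique at all but at most one price, and it rises with the price. With a small linear benefit, there is a partial participation equilibrium that falls with the price. For survey-based valuations, diminishing returns and S-shaped benefits, they report simulations in which both behaviors appear.

We remove both assumptions from their characterization. The general picture is richer than the two solved cases suggest. Under any power-law benefit strictly between constant and linear, the number of isolated equilibria at a single price can grow without bound as buyers are added.

\textbf{Summary of contributions:} Sections~\ref{sec:model} and~\ref{sec:cond} recall the model and rewrite its equilibrium condition. Our results follow.
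\begin{itemize}
\item In Section~\ref{sec:general}, we give a closed-form characterization for \emph{all} valuation distributions, including those with atoms and gaps, and \emph{all} positive benefit functions. For regular markets, we identify exactly when the equilibrium set is an interval for all budgets, and exactly when participation rises, or falls, with the price for all budgets.
\item In Section~\ref{sec:counts}, we find the exact maximum number of equilibria for the two benefit families simulated in~\cite{SWZ}. It is $2(\lceil sK\rceil-\lfloor sc\rfloor)+1$ for the benefit $c\alpha^s$ with $c<K$, and $2K+2$ for the S-shaped family.
\item In Section~\ref{sec:many}, we show that one curvature condition decides whether the number of equilibria can grow with $K$. When it can, the sharp order is $K$ for arbitrary budgets and $K^{1/4}$ for independent, identically distributed budgets.
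\end{itemize}

\textbf{Related work:} The closest work is~\cite{SWZ}, and we know of no characterization for its model beyond the two cases above. Markets for privacy go back at least to Ghosh and Roth~\cite{GR}. Endogenous privacy costs arise through other channels in~\cite{FGM}, where adversaries attack the platform, and in~\cite{BDSZZ}, where members of a coalition choose their noise levels. Revenue maximization against budget-constrained data buyers is studied in~\cite{RGSS}.

Several of our tools come from the study of network goods. Solving for the price as a function of participation, and reading an unstable equilibrium as a critical mass, go back to Rohlfs~\cite{Rohlfs}; see also~\cite{KS}. The link between stability and comparative statics is the correspondence principle~\cite{Ech}. Weber~\cite{Weber} counts adoption equilibria by splitting into convex and concave pieces. Here the price acts through a polygon determined by the $K$ budgets, and our counts describe that dependence.

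Nutz, San Martin and Tan~\cite{NST} study a game whose equilibria are crossings of an empirical distribution function. With random budgets we instead meet crossings of an \emph{integrated} empirical distribution function, and we need a bound that is uniform over distributions and prices. Our anti-concentration step adapts the Littlewood--Offord argument~\cite{Erdos} through a two-part decomposition of a random variable, as in~\cite{AGKW}. Our moment estimate follows the standard conditioning method of Kac and Khasminskii.

\section{Model}\label{sec:model}
The model is that of~\cite{SWZ}.

\textbf{Platform:} The platform posts a price $P>0$ per unit mass of data.

\textbf{Users:} There is a continuum of users of mass $N$. Their privacy valuations $v\in[0,1]$ have an arbitrary distribution function $F$. When a fraction $\alpha$ participates, each participant receives the benefit $Q(\alpha)$, where $Q:(0,1]\to(0,\infty)$ is arbitrary. She pays $v$ times the expected number of buyers who obtain her data. Staying out gives utility $0$, and indifferent users join.

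\textbf{Buyer behavior:} The budgets are $0<B_1\le\dots\le B_K$. We put $B_0=0$, $B_{K+1}=\infty$ and $B_{\le k}=B_1+\dots+B_k$. Buyer $k$ purchases a uniformly random set of participants of mass $\min(\alpha N,B_k/P)$.

\section{Equilibrium Conditions and Computation}\label{sec:cond}
Define
\[
E(x)=\sum_{k=1}^K\min\Big(1,\frac{B_k}{x}\Big),\qquad
S_P(\alpha)=\alpha E(\alpha NP)=\sum_{k=1}^K\min\Big(\alpha,\frac{B_k}{NP}\Big).
\]
A participant's data reaches $E(\alpha NP)$ buyers in expectation, so user $v$ joins exactly when $v\le Q(\alpha)/E(\alpha NP)$. As in \cite[Claim 3.1]{SWZ}, a rate $\alpha\in(0,1]$ is an \emph{equilibrium} if and only if
\begin{equation}\label{eq:eq}
\alpha=F\big(Q(\alpha)/E(\alpha NP)\big).
\end{equation}
We never count the trivial rate $\alpha=0$.

\begin{claim}\label{clm:basic}
\begin{enumerate}
\item[(i)] $S_P(\alpha)=\min_{0\le k\le K}\big[(K-k)\alpha+B_{\le k}/(NP)\big]$. The minimum is attained at every $k$ with $B_k\le\alpha NP\le B_{k+1}$.
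\item[(ii)] Fix $P$. Every continuous, concave, piecewise linear function on $[0,\infty)$ that has integer slopes, equals $K\alpha$ near $0$ and is eventually constant is $S_P$ for some budgets.
\item[(iii)] $E$ is continuous, equals $K$ on $(0,B_1]$, and then decreases strictly to $0$. For $0<t<K$, the solution of $E(x)=t$ is
\[
X(t)=\min_{K-t<k\le K}\ \frac{B_{\le k}}{t-(K-k)}.
\]
\end{enumerate}
\end{claim}
\begin{proof}
For (i), bound the first $k$ terms of $S_P$ by their second arguments and the others by $\alpha$. Equality holds under the stated condition. For (ii), take the numbers $B_k/(NP)$ to be the kinks of the function, each with multiplicity equal to the drop in slope. In (iii), the shape of $E$ is immediate. By (i), $E(x)\le t$ if and only if $K-k+B_{\le k}/x\le t$ for some $k$, that is, if and only if $x\ge X(t)$.
\end{proof}

We set $X(t)=0$ for $K\le t\le\infty$. Then $E(x)\le t$ is equivalent to $x\ge X(t)$ for all $t>0$.

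\textbf{Consequences for computation:} Evaluating $X$ takes $O(K)$ arithmetic operations. Given $Q(\alpha)$ and the quantiles of $F$, the next theorem therefore gives the exact set of prices supporting $\alpha$, with no grid or error tolerance.

\section{Closed-Form Characterization of Market Equilibria in General Settings}
\subsection{Preliminaries}
For $\alpha\in(0,1]$ let $v_-(\alpha)=\min\{v:F(v)\ge\alpha\}$. For $\alpha<1$ let $v_+(\alpha)=\inf\{v:F(v)>\alpha\}$. Put
\[
T_\pm(\alpha)=\frac{Q(\alpha)}{v_\pm(\alpha)}\in(0,\infty],\qquad
P_\pm(\alpha)=\frac{X(T_\pm(\alpha))}{\alpha N}.
\]
Thus $T_-$ is the expected number of buyers that the marginal participant tolerates, and $T_+$ is the same quantity for the marginal outsider.

\subsection{Market Equilibria for Arbitrary Valuations and Benefits}\label{sec:general}
The proofs for this subsection are in Appendix~\ref{app:general}.

\begin{theorem}[General Case]\label{thm:general}
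Let $F$, $Q$, the budgets and the price $P$ be arbitrary.
\begin{itemize}
\item \textbf{Full Participation.} The rate $\alpha=1$ is an equilibrium if and only if $P\ge P_-(1)$.
\item \textbf{Partial Participation.} A rate $\alpha<1$ with $T_+(\alpha)<K$ is an equilibrium if and only if either $P_-(\alpha)\le P<P_+(\alpha)$, or $P=P_+(\alpha)$ and $F(v_+(\alpha))=\alpha$.
\item \textbf{Partial Participation at Full Exposure.} A rate $\alpha<1$ with $T_+(\alpha)\ge K$ is an equilibrium if and only if $T_+(\alpha)=K$, $F(v_+(\alpha))=\alpha$ and $P\le B_1/(\alpha N)$.
\end{itemize}
\end{theorem}

To describe the shape of the equilibrium set, we now impose continuity.

\begin{defn}[Regular Market]
A market is \emph{regular} if $Q$ is continuous and $F$ is continuous and strictly increasing on $[0,1]$. An atom $\alpha_0=F(0)$ at zero is allowed. On $(\alpha_0,1]$ we write
\[
T(\alpha)=\frac{Q(\alpha)}{F^{-1}(\alpha)},\qquad h(\alpha)=\alpha T(\alpha),\qquad \Delta_P=h-S_P.
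\]
\end{defn}

By~\eqref{eq:eq}, the equilibria of a regular market are the zeros of $\Delta_P$ in $(\alpha_0,1)$, together with $1$ if $\Delta_P(1)\ge0$. Where $T>K$ we have $\Delta_P>0$. Where $T<K$, the sign of $\Delta_P(\alpha)$ is that of $P-p(\alpha)$, where $p=P_-$ is the continuous function given by
\begin{equation}\label{eq:p}
\frac1{p(\alpha)}=N\max_{0\le j\le K-1}\frac{(h(\alpha)-j\alpha)_+}{B_{\le K-j}}.
\end{equation}

For uniform valuations, $h=Q$. If $Q$ is constant, solving $p(\alpha)=P$ on the branch $j=K-k\ge1$ gives the formula $\alpha=(Q-B_{\le k}/(PN))/(K-k)$ of~\cite{SWZ}. If $Q(\alpha)=C\alpha N$ with $CN<K$, it gives $\alpha=X(CN)/(NP)$. In particular, the side condition on $\hat k$ in \cite[Theorem 4.5]{SWZ} always holds: take $\hat k$ with $B_{\hat k}<X(CN)\le B_{\hat k+1}$.

The next two theorems say exactly how far the behavior of these two cases extends.

\begin{theorem}[Uniqueness]\label{thm:unique}
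For a regular market with $K$ buyers, the following are equivalent.
\begin{enumerate}
\item[(a)] For all budgets and prices, the equilibrium set is an interval (possibly a point or empty).
\item[(b)] The same holds whenever all budgets are equal.
\item[(c)] $h(\alpha')\le h(\alpha)$ whenever $\alpha<\alpha'$ and $T(\alpha)\le K$.
\end{enumerate}
In this case an equilibrium exists at every price, and it is unique at all but countably many prices.
\end{theorem}

For a constant benefit $Q<K$, condition (c) says that $F(v)/v$ is non-increasing on $[Q/K,1]$. Consider the survey-based distribution of~\cite{SWZ}. It has an atom at $0$, a uniform part on $(0,v_M]$, and a uniform part of mass $w\approx0.355$ on $(v_M,1]$. The ratio $F(v)/v$ decreases on the first part. On the second it equals $d+(1-d)/v$, with $d=w/(1-v_M)$. So separated equilibria are possible exactly when $v_M>1-w\approx0.645$. This locates the onset of the multiplicity that~\cite{SWZ} observed for larger $v_M$.

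\begin{theorem}[Response to the Price]\label{thm:direction}
In a regular market, let $J$ be an interval on which $T<K$.
\begin{itemize}
\item \textbf{Rising Participation.} The function $p$ is non-decreasing on $J$ for all budgets if and only if $h$ is non-increasing on $J$.
\item \textbf{Falling Participation.} The function $p$ is non-increasing on $J$ for all budgets if and only if $(h(\alpha)-j\alpha)_+$ is non-decreasing on $J$ for each $j=0,\dots,K-1$.
\end{itemize}
\end{theorem}

The direction also determines stability. At a rate $\alpha<1$ in $J$, more than a fraction $\alpha$ of users wish to join if $P>p(\alpha)$, and fewer if $P<p(\alpha)$. Participation is therefore pushed towards an equilibrium near which $p$ strictly increases, and away from one near which $p$ strictly decreases. The falling equilibrium of the linear case is of the second kind, so it is a critical mass.

\subsection{Market Equilibria in the Diminishing Returns and S-Shaped Cases}\label{sec:counts}
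Here valuations are uniform, as in the corresponding experiments of~\cite{SWZ}. The proofs are in Appendix~\ref{app:counts}.

\begin{theorem}[Diminishing Returns Case]\label{thm:dim}
Let $Q(\alpha)=C(\alpha N)^s$ with $0<s<1$, put $c=CN^s$, and fix $P$.
\begin{itemize}
\item \textbf{High Benefit.} If $c\ge K$, the only equilibrium is $\alpha=1$.
\item \textbf{Low Benefit.} If $c<K$, the maximum number of equilibria over all budgets is exactly
\[
2\big(\lceil sK\rceil-\lfloor sc\rfloor\big)+1.
\]
\end{itemize}
\end{theorem}

\begin{theorem}[S-Shaped Case]\label{thm:S}
Let $Q(\alpha)=C\,I_\alpha(a,b)$, where $I_\alpha(a,b)$ is the regularized incomplete beta function. For all $a,b>1$, all $K$ and all $P$, the maximum number of equilibria over $C>0$ and all budgets is exactly $2K+2$.
\end{theorem}

The intuition is that the slope of $S_P$ counts the buyers who can still afford the whole dataset. Each time a buyer ceases to afford it, new users dilute exposure more quickly, and this can create a new pair of equilibria.

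\textbf{Comparison with exogenous privacy costs:} Suppose instead that user $v$ pays the fixed cost $vV$. Partial equilibria then solve $T(\alpha)=V$, and $\alpha=1$ is an equilibrium when $T(1)\ge V$. Under diminishing returns $T$ decreases strictly from $\infty$, so there is exactly one equilibrium. In the S-shaped case $T$ is strictly unimodal (Appendix~\ref{app:counts}), so there are at most two. The growth with $K$ is thus due to endogeneity.

\section{Markets with Many Buyers}\label{sec:many}
The budgets that attain the bounds above are carefully tuned. We now ask which markets admit many equilibria, and how many remain when budgets are random.

\begin{defn}[Power Type and Curvature]\label{def:power}
A regular market is \emph{of power type} if finitely many points cut $(\alpha_0,1)$ into open intervals, called \emph{pieces}, such that the following holds on each piece. The function $h$ is $C^2$. Each of $h'$, $h''$ and $h-\alpha h'$ is either identically zero or nowhere zero. In the latter case, near each endpoint its absolute value is within constant factors of a real power of the distance to that endpoint.

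A piece is \emph{curved} if $h''<0<h'<h/\alpha$ on it. The market is \emph{curved} if some piece is.
\end{defn}

All markets considered in~\cite{SWZ} are of power type, since there $h$ is piecewise rational, a power, or an incomplete beta function. The two solved cases are not curved. The markets of Theorems~\ref{thm:dim} and~\ref{thm:S} are curved, and so is the survey-based market with constant benefit and $v_M>1-w$.

We let the size of the benefit vary with $K$, replacing $Q$ by $\lambda Q$ with $\lambda>0$. Let $Z(\lambda,B)$ be the maximum, \emph{over all prices}, of the number of connected components of the equilibrium set under budgets $B$.

\begin{theorem}[Dichotomy]\label{thm:many}
Fix a market of power type. The following hold as $K\to\infty$, with constants depending only on $F$ and $Q$.
\begin{itemize}
\item \textbf{No Curvature.} If the market is not curved, then $\sup_{\lambda,B}Z(\lambda,B)=O(1)$.
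\item \textbf{Arbitrary Budgets.} If it is curved, then $\sup_{\lambda,B}Z(\lambda,B)=\Theta(K)$.
\item \textbf{Random Budgets.} If it is curved, then
\[
\sup_{\lambda,\mathcal D}\ \Ex\big[Z(\lambda,B)\big]=\Theta(K^{1/4}).
\]
Here $\mathcal D$ ranges over all distributions on $(0,\infty)$, and $B$ is a sorted sample of $K$ independent draws from $\mathcal D$. The lower bound is achieved with probability at least $1/2$ at a price fixed in advance.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:many}. To see where the exponent comes from, suppose $h$ has size $K$. A polygon with $m$ equal sides that weaves across $h$ departs from it by about $K/m^2$. Sampling the budgets moves $S_P$ by about $\sqrt K$. So the crossings survive up to $m\approx K^{1/4}$. The work lies in the upper bound, which must exclude clusters of equilibria at every scale, for every distribution, and at all prices at once.

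\appendix
\section{Proofs for the general case}\label{app:general}
\subsection{Proof of Theorem~\ref{thm:general}}
Write $x=\alpha NP$ and $u=Q(\alpha)/E(x)$, so that~\eqref{eq:eq} reads $F(u)=\alpha$. We have
\[
u\ge v_-\iff E(x)\le T_-\iff P\ge P_-(\alpha).
\]
This settles $\alpha=1$. For $\alpha<1$, the equation $F(u)=\alpha$ holds if and only if either $v_-\le u<v_+$, or $u=v_+$ and $F(v_+)=\alpha$. Also, $u<v_+$ means $E(x)>T_+$, and $u=v_+$ means $E(x)=T_+$.

If $T_+<K$, Claim~\ref{clm:basic}(iii) turns these two conditions into $P<P_+(\alpha)$ and $P=P_+(\alpha)$. If $T_+\ge K$, the first is impossible, and the second holds exactly when $T_+=K$ and $x\le B_1$.\qed

\subsection{Proof of Theorem~\ref{thm:unique}}
Clearly (a) implies (b).

\paragraph{Necessity of (c)} Suppose $\alpha_1<\alpha_2$, $T(\alpha_1)\le K$ and $h(\alpha_2)>h(\alpha_1)$. By continuity we may take $\alpha_2<1$. Choose equal budgets so that $S_P(\alpha)=\min(K\alpha,h(\alpha_1))$. Then $\Delta_P(\alpha_1)=0<\Delta_P(\alpha_2)$. Either $\Delta_P(1)\ge0$, or $\Delta_P$ vanishes somewhere in $(\alpha_2,1)$. So $\alpha_2$ is a non-equilibrium between two equilibria, and (b) fails.

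\paragraph{Sufficiency of (c)} If $T>K$ everywhere, the equilibrium set is $\{1\}$. Otherwise, (c) shows that $T<K$ to the right of any point with $T\le K$. Let $\alpha_*=\inf\{\alpha:T(\alpha)\le K\}$.

We claim that $\alpha_*>\alpha_0$. If $\alpha_0>0$, this holds because $T\to\infty$ at $\alpha_0$. If $\alpha_*=\alpha_0=0$, then $0<h(1)\le h(\alpha)\le K\alpha$ for all $\alpha$, which is impossible.

Hence $T(\alpha_*)=K$. The function $\Delta_P$ is positive to the left of $\alpha_*$, non-negative at $\alpha_*$, and non-increasing on $[\alpha_*,1]$. If $\Delta_P(1)>0$, the equilibrium set is $\{1\}$. Otherwise it is the zero set of $\Delta_P$, a non-empty interval. Finally, each rate in $(\alpha_*,1)$ is an equilibrium at only one price. The non-degenerate intervals thus have disjoint interiors, so there are countably many.\qed

\subsection{Proof of Theorem~\ref{thm:direction}}
Both conditions are sufficient by~\eqref{eq:p}. For necessity, fix $j$. Give $K-j$ buyers the budget $\eta<1$ and the others the budget $1$. As $\eta\to0$, \eqref{eq:p} gives
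\[
\frac{\eta}{Np(\alpha)}\to\max_{j\le i\le K-1}\frac{(h(\alpha)-i\alpha)_+}{K-i}
=\frac{(h(\alpha)-j\alpha)_+}{K-j}.
\]
The equality holds because $(T-i)/(K-i)$ decreases in $i$ when $T<K$. Monotonicity passes to pointwise limits. Taking $j=0$ proves the first statement, and taking every $j$ proves the second.\qed

\section{Proofs for the diminishing returns and S-shaped cases}\label{app:counts}
\subsection{Proof of Theorem~\ref{thm:dim}}
Here $h=c\alpha^s$, $T=c\alpha^{s-1}$ and $h'=sT$. If $c\ge K$, then $T>K$ on $(0,1)$ and $\Delta_P(1)\ge0$, which gives the first statement.

Let $c<K$, and define $\alpha_*\in(0,1)$ by $T(\alpha_*)=K$. Then $\Delta_P>0$ on $(0,\alpha_*)$, and $h'$ decreases strictly from $sK$ to $sc$ on $[\alpha_*,1]$. There are $r=\lceil sK\rceil-\lfloor sc\rfloor-1$ integers in $(sc,sK)$. We must show that the maximum is $2r+3$.

\paragraph{Upper bound} Split $[\alpha_*,1]$ according to the slope of $S_P$. The part with slope at least $sK$ is an interval on which $\Delta_P$ strictly decreases. The part with slope at most $sc$ is an interval on which $\Delta_P$ strictly increases. There remain at most $r$ linear segments of $S_P$, and $\Delta_P$ is strictly concave on each. So $\Delta_P$ has at most $2r+2$ zeros, and $\alpha=1$ adds at most one equilibrium.

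\paragraph{Lower bound} For each integer $j\in(sc,sK)$, let $z_j\in(\alpha_*,1)$ solve $h'(z_j)=j$, and let $\ell_j$ be the tangent to $h$ there. Pick $z_0\in(\alpha_*,1)$ to the right of these points, and put $\ell_0\equiv h(z_0)$. All these lines have positive intercepts. By Claim~\ref{clm:basic}(ii), for small $\eta>0$ there are budgets with
\[
S_P(\alpha)=\min\big(K\alpha,\ \min_j\ell_j(\alpha)-\eta\big).
\]
Then $\Delta_P>0$ near $0$, at all $r+1$ points $z_j$, and at $1$. Fix a point slightly to the left of each $z_j$. There $h$ lies strictly below $K\alpha$ and below every $\ell_i$, so $\Delta_P<0$ when $\eta$ is small. This gives $2r+2$ sign changes in $(0,1)$, and $\alpha=1$ is also an equilibrium.\qed

\subsection{Proof of Theorem~\ref{thm:S}}
Here $h'$ is proportional to $\alpha^{a-1}(1-\alpha)^{b-1}$. So $h$ is strictly increasing, first strictly convex and then strictly concave, with $h(0)=h'(0)=h'(1)=0$. The function $\alpha h'-h=\alpha^2T'$ vanishes at $0$, has derivative $\alpha h''$, and is negative at $1$. Hence $T$ increases strictly up to a point $z_K<1$ in the concave range, and decreases strictly afterwards. At that point, $h'(z_K)=T(z_K)$.

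\paragraph{Upper bound} On $(0,z_K]$, the function $\Delta_P/\alpha=T-E(\alpha NP)$ strictly increases, so it has at most one zero. Now consider $(z_K,1]$. The segment of $S_P$ with slope $K$ carries at most one zero, since $T$ strictly decreases. The segment with slope $0$ carries at most one, since $h$ strictly increases. Each of the at most $K-1$ other segments carries at most two, by strict concavity. Adding $\alpha=1$ gives at most $2K+2$ equilibria.

\paragraph{Lower bound} First choose $C$ so that $T(z_K)=K$. There are points $z_K<\dots<z_1<1$ with $h'(z_j)=j$. Let $\ell_j$ be the tangents there, so that $\ell_K(\alpha)=K\alpha$. Pick $z_0\in(z_1,1)$ and put $\ell_0\equiv h(z_0)$. The lines $\ell_j$ with $j<K$ have positive intercepts, so some budgets give $S_P=\min_j\ell_j$.

Now $\Delta_P$ vanishes at the $K+1$ points $z_j$. It is negative between them and near $0$, and positive at $1$. Keep the budgets and increase $C$ slightly. Then $\Delta_P$ becomes positive at each $z_j$, and stays negative at a chosen point in each gap and at a chosen point near $0$. This gives $2K+1$ sign changes, and $\alpha=1$ is also an equilibrium.\qed

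\section{Proofs for markets with many buyers}\label{app:many}
We prove Theorem~\ref{thm:many}. Write $h=\lambda h_1$, where $h_1$ belongs to the benefit $Q$. All implied constants are independent of $\lambda$, $K$, $N$, $P$ and the budgets or their distribution.

\subsection{Part 1: Deterministic Upper Bounds}
A piece that is not curved satisfies one of three conditions throughout:
\begin{itemize}
\item $h''\ge0$, so that $\Delta_P$ is convex;
\item $h'\le0$, so that $\Delta_P$ is non-increasing;
\item $h-\alpha h'\le0$, so that $\Delta_P/\alpha=T-E(\alpha NP)$ is non-decreasing.
\end{itemize}
In each case the zero set in the piece has at most two components. The cut points and $\alpha=1$ add $O(1)$ more. On a curved piece, $\Delta_P$ is strictly concave on each of the at most $K+1$ segments of $S_P$, so it has at most $2K+2$ zeros. This proves the bounds $O(1)$ and $O(K)$.

\subsection{Part 2: Lower Bounds}
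Fix $P$ and an interval $[\alpha_1,\alpha_2]$, with $\alpha_1<\alpha_2$, inside a curved piece. Choose $\kappa>0$ so that $g=\kappa h_1$ satisfies $g(\alpha)\le\alpha/2$ there. Take $\lambda=\kappa K$, so that $h=Kg$. For $z\in[\alpha_1,\alpha_2]$, the tangent $\tau_z$ to $g$ has slope in $(0,1/2)$. By compactness there is $c_0>0$ such that its intercept is at least $c_0$, and $\tau_z(\alpha)-g(\alpha)\ge c_0(\alpha-z)^2$ on $[\alpha_1,\alpha_2]$.

\paragraph{Arbitrary budgets} There are $\Omega(K)$ points $z$ in the interval at which $Kg'(z)$ is an integer. With $z$ ranging over them and $\eta>0$ small, Claim~\ref{clm:basic}(ii) gives budgets with
\[
S_P(\alpha)=K\min\big(\alpha,\,1,\,\min_z\tau_z(\alpha)-\eta\big).
\]
Then $\Delta_P$ is positive at these points and negative at the midpoints between consecutive ones. So the equilibrium set has $\Omega(K)$ components.

\paragraph{Random budgets} Take equally spaced points $\alpha_1=z_0<\dots<z_m=\alpha_2$, and put
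\[
\sigma(\alpha)=\min\big(\alpha,\,1,\,\min_i\tau_{z_i}(\alpha)-\beta/m^2\big).
\]
If the constant $\beta\in(0,c_0)$ is small enough, then $\sigma\le g-\beta/m^2$ at each $z_i$, and $\sigma\ge g+\beta/m^2$ at each midpoint. The function $\sigma$ is concave, equals $\alpha$ near $0$, and is eventually constant. Hence $\sigma(\alpha)=\Ex\min(\alpha,b)$ for the positive random variable $b$ with $\Pr(b>\alpha)=\sigma'(\alpha+)$.

Let the budgets be $NPb_1,\dots,NPb_K$, for independent copies $b_k$ of $b$. Then
\[
\sup_{\alpha\le1}|S_P(\alpha)-K\sigma(\alpha)|\le\int_0^1\big|\#\{k:b_k>u\}-K\Pr(b>u)\big|\,du.
\]
The right side has mean at most $\sqrt K/2$, so it is at most $\sqrt K$ with probability at least $1/2$. Take $m=\lfloor\sqrt{\beta/2}\,K^{1/4}\rfloor$, so that $K\beta/m^2\ge2\sqrt K$. On that event $\Delta_P$ changes sign at least $2m$ times.

\subsection{Part 3: The Upper Bound for Random Budgets}
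By Part 1, it suffices to count the equilibria in one curved piece $J$. The proof has five steps. We divide the buyer indices into blocks, and we associate equilibria with certain indices, called valleys. We then show that distant valleys rarely have nearly equal levels, deduce moment bounds, and sum over scales.

\paragraph{Step 1: Blocks}
For real $u$ with $K-u\in h'(J)$, define $z(u)\in J$ and $\phi(u)$ by
\[
h'(z(u))=K-u,\qquad \phi(u)=h(z(u))-(K-u)z(u).
\]
Then $\phi>0$, $\phi'=z>0$ and $\phi''=1/|h''(z)|>0$.

\begin{lemma}\label{lem:blocks}
There is a constant $\Lambda\ge1$ for which the following holds. The integers $k\in[1,K-1]$ with $K-k\in h'(J)$ can be partitioned into blocks $I$ of consecutive integers, with $\sum_I|I|^{1/4}=O(K^{1/4})$. On the convex hull of each block of size $n\ge2$, each of $\phi$, $\phi''$ and $K-u$ varies by a factor of at most $\Lambda$, and
\begin{equation}\label{eq:block}
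\eps:=\frac{\max\phi''}{\min\phi}\le\frac1{n^2},\qquad n\max\phi'=O(\min\phi).
\end{equation}
\end{lemma}
\begin{proof}
Cut $J$ at its midpoint. Cut each half into half-open intervals $J_i$, across each of which the distance to the nearer endpoint of $J$ halves. By Definition~\ref{def:power}, each of $h'$, $h''$ and $h-\alpha h'$ varies on $J_i$ by at most a constant factor $\Lambda$. Let $I_i=\{k\in[1,K-1]:K-k\in h'(J_i)\}$.

Consider one half, and let $|h_1''|$ be comparable to the $\gamma$-th power of the distance to its endpoint. We have $\gamma\ne-1$, since otherwise $|h_1'|$ would grow logarithmically and not be comparable to a power. The intervals $h'(J_i)$ are disjoint and adjacent. Their lengths are comparable to $d_i=\lambda2^{-i(\gamma+1)}$, a non-constant geometric sequence. We split them into three groups.
\begin{itemize}
\item Only $O(1)$ of those with $d_i>K$ meet $[1,K]$, and each has $|I_i|\le K$.
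\item Those with $1\le d_i\le K$ have $|I_i|=O(d_i)$.
\item Those with $d_i<1$ form one interval of length $O(1)$.
\end{itemize}
Hence $\sum_i|I_i|^{1/4}=O(K^{1/4})$.

If $I_i$ has size $n\ge2$ and hull $[u_0,u_1]$, Taylor's theorem gives
\[
\Lambda\min\phi\ge\phi(u_1)\ge(n-1)\phi'(u_0)+\tfrac12(n-1)^2\min\phi''.
\]
Thus $\eps n^2=O(1)$, and $n\max\phi'\le n\phi'(u_0)+n^2\max\phi''=O(\min\phi)$. Split each $I_i$ into $O(1)$ blocks, each of which is a singleton or has $\eps n^2\le1$. The other properties pass to these smaller blocks.
\end{proof}

\paragraph{Step 2: From equilibria to valleys}
For an index $k$ in a block, put
\[
y_k=\frac{B_{\le k}}{\phi(k)},\qquad x_k=y_k\phi'(k),\qquad Y_k=\log y_k.
\]
Call $k$ a \emph{valley} if $B_k\le x_k\le B_{k+1}$, and call $Y_k$ its \emph{level}. These notions do not involve the price. We will use that, for $k,k'$ in one block,
\begin{equation}\label{eq:taylor}
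\phi(k)+(k'-k)\phi'(k)\ge\phi(k')\big(1-\tfrac12\eps(k'-k)^2\big)\ge\phi(k')e^{-\eps(k'-k)^2}.
\end{equation}

\begin{claim}\label{clm:levels}
Distinct valleys $k,k'$ in one block satisfy $|Y_k-Y_{k'}|\le\eps(k-k')^2$.
\end{claim}
\begin{proof}
The budgets are sorted and $k$ is a valley, so $B_{\le k'}\ge B_{\le k}+(k'-k)x_k$, whichever index is larger. By~\eqref{eq:taylor}, $y_{k'}\ge y_ke^{-\eps(k'-k)^2}$. Now exchange $k$ and $k'$.
\end{proof}

\begin{lemma}\label{lem:select}
Suppose $J$ contains $M$ equilibria at price $P$. Then we can select at least $(M-3)/2$ valleys such that, whenever two consecutive selected valleys $k<k'$ lie in one block,
\[
0\le\log(NP)-Y_k\le\eps(k'-k)^2.
\]
\end{lemma}
\begin{proof}
The function $T$ strictly decreases on $J$. So all equilibria in $J$, except possibly one, lie in the open subinterval where $T<K$ and solve $p(\alpha)=P$. List these as $\alpha_1<\alpha_2<\cdots$. On each of $[\alpha_1,\alpha_3],[\alpha_3,\alpha_5],\dots$, the function $p$ attains its minimum at an interior point $z$, and $p(z)\le P$. (If the minimum equals $P$, take the middle equilibrium.)

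Choose $k\ge1$ with $B_k\le zNp(z)\le B_{k+1}$, which is possible because $T(z)<K$. By Claim~\ref{clm:basic}(i), for $\alpha$ near $z$,
\[
h(\alpha)-(K-k)\alpha\le\frac{B_{\le k}}{Np(\alpha)}\le\frac{B_{\le k}}{Np(z)},
\]
with equality at $z$. Hence $h'(z)=K-k$. It follows that $k\le K-1$, $z=z(k)$, $y_k=Np(z)\le NP$ and $x_k=zNp(z)$. So $k$ is a valley, and we select it. Since $z(\cdot)$ is strictly increasing, the selected valleys are distinct and appear in order.

Let $k<k'$ be consecutive selected valleys. Some equilibrium $\alpha$ lies between $z(k)$ and $z(k')$. The function $h(\alpha)-(K-k)\alpha$ decreases to the right of $z(k)$, so
\[
\frac{B_{\le k}}{NP}\ge h(\alpha)-(K-k)\alpha\ge h(z(k'))-(K-k)z(k')=\phi(k')+(k-k')\phi'(k').
\]
If $k$ and $k'$ lie in one block, \eqref{eq:taylor} gives $y_k/(NP)\ge e^{-\eps(k'-k)^2}$.
\end{proof}

\paragraph{Step 3: Returns to the same level}
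Fix a block $I$ of size $n\ge2$. Generate the budgets by applying the quantile function of $\mathcal D$ to $K$ independent uniform variables. Let $\F_k$ be generated by the $k$ smallest of these variables. The level $Y_k$, and whether $k$ is a valley, are determined by $\F_{k+1}$. Given $\F_{k+1}$, the remaining budgets form, as a multiset, an i.i.d.\ sample with values at least $B_{k+1}$. We call them \emph{unrevealed}.

\begin{lemma}\label{lem:return}
Let $1\le\delta\le t$ be integers with $k,k+t\in I$. Let $\mathcal A$ be the event that some valley $k'\in I\cap[k+t,k+t+\delta)$ has $|Y_{k'}-Y_k|\le10\eps\delta^2$. On the event that $k$ is a valley,
\[
\Pr(\mathcal A\mid\F_{k+1})=O\big(\delta^2t^{-3/2}+t^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
Let $D$ be a large constant. If $t<D\delta$, then $\delta^2t^{-3/2}\ge D^{-3/2}$ and there is nothing to prove. Assume $t\ge D\delta$, and condition on $\F_{k+1}$.

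Multiplying all budgets by a common factor preserves valleys and differences of levels. So we may assume that $f=y_k\phi$ has $\max f''=1$ on the hull of $I$. By Lemma~\ref{lem:blocks},
\[
1/\Lambda\le f''\le1,\qquad f=O(1/\eps),\qquad f'=O(1/(\eps n)).
\]
Also $f(k)=B_{\le k}$ and $f'(k)=x_k$. Put $\xi=f'(k+t)$. Any witness $k'$ of $\mathcal A$ has $y_{k'}/y_k=1+O(\eps\delta^2)$, because $\eps\delta^2\le1$. Since $\delta\le n$, it satisfies
\begin{equation}\label{eq:witness}
B_{\le k'}=f(k')+O(\delta^2),\qquad x_{k'}=\xi+O(\delta).
\end{equation}
The constants here do not depend on $D$.

Let $\theta=1/(8\Lambda)$. Call a budget \emph{low} if it is at most $\xi-2\theta t$, and \emph{high} if it is at least $\xi-\theta t$. We first show that $\mathcal A$ forces at least $\theta t/2$ unrevealed budgets of each kind.

For large $D$, \eqref{eq:witness} gives $x_{k'}\ge\xi-\theta t$. So all budgets with index above $k'$ are high. Their number is $K-k'\ge(K-k)/\Lambda\ge t/\Lambda$. Next, for large $D$, the average of $B_{k+1},\dots,B_{k'}$ is
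\[
\frac{f(k')-f(k)+O(\delta^2)}{k'-k}\le\xi-\frac{t}{2\Lambda}+O(\delta)\le\xi-3\theta t.
\]
Each of these budgets is at least $x_k\ge\xi-t$. If a fraction $\rho$ of them is low, their average is therefore at least $\xi-\rho t-2\theta t$. Hence $\rho\ge\theta$, and at least $\theta t-1\ge\theta t/2$ unrevealed budgets are low.

We may thus assume that both kinds have positive conditional probability. Condition further on the unrevealed budgets that are neither low nor high, and let $m$ be the number of the others. We generate those as follows. Draw $m$ independent values from the law conditioned to be low, and $m$ from the law conditioned to be high. Independently draw the number $\nu$ of high budgets, which is binomial. Use the first $\nu$ high values and the last $m-\nu$ low values.

Fix the two lists. Suppose $\mathcal A$ holds for two values $\nu'<\nu''$, with sorted budgets $B',B''$ and witnesses $k',k''$. Let $x$ be the value of $x_{k'}$ under $B'$. Since $x\ge\xi-\theta t$, replacing a low budget by a high one raises $\sum_i\min(x,B_i)$ by at least $\theta t$. Under $B'$ this sum equals $B'_{\le k'}+(K-k')x$, because $k'$ is a valley. Under $B''$ it is at most $B''_{\le k''}+(K-k'')x$. By~\eqref{eq:witness},
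\[
(\nu''-\nu')\theta t\le f(k'')-f(k')-(k''-k')x+O(\delta^2)=O(\delta^2).
\]
The last step uses that $|k''-k'|<\delta$, and that $f'=x+O(\delta)$ between $k'$ and $k''$.

So $\mathcal A$ holds for only $O(1+\delta^2/t)$ values of $\nu$, and each has $\min(\nu,m-\nu)\ge\theta t/2$. The binomial probability of such a value is largest when the success probability is $\nu/m$. By Stirling's formula it is $O\big(\sqrt{m/(\nu(m-\nu))}\big)=O(t^{-1/2})$. Multiplying the two bounds proves the lemma.
\end{proof}

\paragraph{Step 4: Moments, uniformly in the level}
From now on, round $n$ up to a power of two. For each power of two $\delta\le n$, divide $I$ from the left into \emph{$\delta$-cells} of $\delta$ consecutive indices; the last may be shorter. The \emph{leader} of a cell is its first valley, if it has one.

For powers of two $\delta\le L\le n$, let $H(L,\delta)$ be the largest number of $\delta$-cells within a single $L$-cell whose leaders have levels in a common interval of length $10\eps\delta^2$. Put
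\[
\mu(L,\delta)=\delta^{1/3}+\sqrt L/\delta.
\]

\begin{lemma}\label{lem:moments}
For each fixed integer $r\ge1$,
\[
\big(\Ex\,H(L,\delta)^r\big)^{1/r}=O\big((n/\delta)^{1/r}\mu(L,\delta)^{1-1/r}\big).
\]
\end{lemma}
\begin{proof}
A \emph{chain} is an increasing sequence of leaders of $\delta$-cells within one $L$-cell, in which consecutive levels differ by at most $10\eps\delta^2$. Whether a given sequence ending at $k$ is a chain is determined by $\F_{k+1}$.

Consider the ways to extend such a chain by one leader. The cell after that of $k$ offers at most one. The $i$-th cell beyond it starts at a distance $t>i\delta$ from $k$. By Lemma~\ref{lem:return}, the expected number of extensions given $\F_{k+1}$ is at most
\[
1+O\Big(\sum_{i=1}^{L/\delta}\big[\min(1,\delta^{1/2}i^{-3/2})+(i\delta)^{-1/2}\big]\Big)=O(\mu(L,\delta)).
\]
There are at most $n/\delta$ chains of length one. By induction, the expected number of chains of length $r$ is $O((n/\delta)\mu^{r-1})$. On the other hand, there are at least $\binom Hr$ such chains, and $H^r\le r^r\big(1+\binom Hr\big)$.
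\end{proof}

\paragraph{Step 5: Summing over scales}
Take any price $P$, and consider the valleys in $I$ selected by Lemma~\ref{lem:select}. Give each of them, except the last, the \emph{type} $\delta$ for which the gap to the next lies in $[\delta,2\delta)$, with $\delta$ a power of two.

Valleys of type $\delta$ lie in distinct $\delta$-cells, and their levels are within $4\eps\delta^2$ of $\log(NP)$. Let $\delta'\ge\delta$. By Claim~\ref{clm:levels}, the leader of a $\delta'$-cell containing such a valley has level within $5\eps\delta'^2$ of $\log(NP)$. Hence, for any powers of two $n=L_0\ge L_1\ge\dots\ge L_q=\delta$, the number of valleys of type $\delta$ is at most
\begin{equation}\label{eq:product}
H(L_0,L_1)\,H(L_1,L_2)\cdots H(L_{q-1},L_q).
\end{equation}
This bound does not depend on $P$. We sum its expectation over three ranges of $\delta$.

\emph{Large scales, $\delta>n^{3/4}$.} Here $H(n,\delta)\le n/\delta$, and the sum is $O(n^{1/4})$.

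\emph{Middle scales, $n^{3/8}\le\delta\le n^{3/4}$.} Here $\mu(n,\delta)\le2\delta^{1/3}$. Lemma~\ref{lem:moments} with $r=5$ gives $\Ex H(n,\delta)=O(n^{1/5}\delta^{1/15})$. The sum is $O(n^{1/5+1/20})=O(n^{1/4})$.

\emph{Small scales, $\delta<n^{3/8}$.} Let $\delta_1$ and $\delta_2$ be the least powers of two that are at least $n^{3/8}$ and $n^{9/64}$, respectively. We apply~\eqref{eq:product} as follows.
\[
\begin{array}{l|l|l}
\text{range}&(L_0,\dots,L_q)&\prod_i\mu(L_{i-1},L_i)\\ \hline
n^{1/3}\le\delta<n^{3/8}&(n,\delta)&O(n^{1/6})\\
n^{9/64}\le\delta<n^{1/3}&(n,\delta_1,\delta)&O(n^{1/8}\,n^{1/9})\\
\delta<n^{9/64}&(n,\delta_1,\delta_2,\delta)&O(n^{1/8}\,n^{3/64}\,n^{9/128})
\end{array}
\]
Each product is $O(n^{31/128})$ and has at most three factors. By H\"older's inequality and Lemma~\ref{lem:moments} with $r=1000$, the expectation of~\eqref{eq:product} is $O(n^{31/128+3/1000})=O(n^{0.246})$. There are $O(\log n)$ scales, so the sum is again $O(n^{1/4})$.

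Thus the maximum over $P$ of the number of selected valleys in a block $I$ has expectation $O(|I|^{1/4})$. This holds trivially for singleton blocks as well. By Lemmas~\ref{lem:blocks} and~\ref{lem:select}, the maximum over $P$ of the number of equilibria in $J$ has expectation $O(K^{1/4})$. Summing over the finitely many curved pieces completes the proof of Theorem~\ref{thm:many}.\qed

\end{document}
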